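# A complete classification of multiple robustness for longitudinal treatment effects using difference-in-differences and machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the intervention-specific mean under parallel trends use a propensity score and an outcome regression at each of $t$ time points. They are called multiply robust if they remain consistent when some of these fits are wrong. Existing results list the patterns of error that particular estimators tolerate. We determine which families of patterns can be tolerated by any estimator, through a finite linear-algebraic criterion. When each fit is either right or wrong, the maximal families correspond one-to-one to the maximal intersecting families of subsets of $t$ points. Their number is doubly exponential in $t$, and sequential double robustness is one of them. Each is attained by a vote among truncated one-step estimators, and only $t$ can be attained by smooth estimators. We also characterize every attainable bound on estimation error in terms of the $L_2$ errors of the fits, with exact constants, up to an additive $O(n^{-1/2})$. The classification by votes and the error bounds also hold for the longitudinal g-formula.

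## 1 Introduction

Difference-in-differences (DID) can identify effects of time-varying treatments even when covariates respond to earlier treatment (Shahn et al., 2022; Renson et al., 2023; Dukes et al., 2026). Illenberger, Díaz and Renson (2024) derived the efficient influence function for the mean outcome under a sustained intervention, and proposed a one-step estimator that accepts machine learning fits. Follow-up of length $t$ requires at least $2t$ fits, so it matters which of them may fail.

For the g-formula, the answer has been enlarged several times. Bang and Robins (2005) gave two routes to consistency, and Molina et al. (2017) showed that such estimators have $t+1$. Luedtke et al. (2017) and Rotnitzky et al. (2017), building on Tchetgen Tchetgen (2009), obtained $2^t$: one correct fit at each time suffices. This is called sequential double robustness. Illenberger et al. (2024) count $t+1$ routes for DID and argue that sequentially doubly robust methods would add none. All of these counts describe particular constructions, and leave open what the best estimators can do.

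Two lines of work concern limits. Robins and Rotnitzky (2001) and Ying (2024) study the existence of doubly robust estimating functions. Structure-agnostic theory allows all estimators and gives minimax rates at specified nuisance error levels, up to constants, for point treatments and related functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024; Gu, 2026; Hu and Simchi-Levi, 2026). Liu et al. (2026) study admissibility in that model. Multiple robustness poses a further question, because one estimator must work at several error levels without being told which applies.

We answer this question for longitudinal treatments. Theorem 1 decides whether any proposed robustness property is attainable. Theorem 2 lists the maximal properties: there is one for a point treatment, and there are 2,646 for six time points. All but $t$ require a nonsmooth estimator, such as a median, so a theory of estimating functions cannot find them. Theorem 3 gives the exact region of attainable error bounds, and Theorem 4 covers the g-formula. To our knowledge these characterizations are new.

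Several tools are borrowed. Hiding a confounder in the fine structure of a continuous covariate is due to Robins and Ritov (1997). Truncated, self-normalized doubly robust estimators and their convex combinations appear in Thomas and Brunskill (2016). Duality between moduli and affine estimators comes from Donoho (1994), and the pairwise treatment of several models from Cai and Low (2004) and Juditsky and Nemirovski (2020). Intersecting families describe voting in distributed computing (Garcia-Molina and Barbara, 1985), and medians have been used to guard against invalid instruments (Han, 2008).

Section 2 gives the setting and results, Section 3 works through two examples, and Section 4 discusses scope. Proofs are in the appendices.

## 2 Methods

### 2.1 Data

We observe $n$ independent copies of $O=(X_0,A_0,Y_0,\dots,X_t,A_t,Y_t)\sim P$. Covariates $X_m$ are Euclidean, treatments $A_m$ are discrete with at least two levels, and outcomes $Y_m$ are real. Bars denote histories, $\Delta Y_m=Y_m-Y_{m-1}$, and $P_n$ is the sample average. Fix a regime $\bar a^*$ that every unit follows at time $0$, and let $R_m=I(\bar A_m=\bar a_m^*)$.

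The adjustment histories $\bar W_1\subseteq\dots\subseteq\bar W_t$ satisfy $\bar W_m\subseteq(\bar X_m,\bar Y_{m-2})$. Each $\bar W_m$ contains at least one coordinate of $X_m$. The one-period and cumulative propensity scores are
$$
\pi_m=P(R_m=1\mid \bar W_m,R_{m-1}=1),\qquad g_m=\pi_1\cdots\pi_m,\qquad g_0=1 .
$$

### 2.2 Target causal effect and identification

The target is the intervention-specific mean $\mu_t=E[Y_t(\bar a^*)]$.

**Assumption 1 (Consistency and no anticipation).** $Y_m=Y_m(\bar a^*)$ whenever $R_m=1$.

**Assumption 2 (Parallel trends).** For $1\le m\le j\le t$,
$$E[\Delta Y_j(\bar a^*)\mid\bar W_m,R_{m-1}=1]=E[\Delta Y_j(\bar a^*)\mid\bar W_m,R_m=1].$$

**Assumption 3 (Positivity).** $\pi_m>0$ almost surely on $\{R_{m-1}=1\}$.

Define the expected remaining trend by $V_{t+1}=0$ and
$$V_m=E[\Delta Y_m+V_{m+1}\mid \bar W_m,R_m=1].$$
Renson et al. (2023) show that under these assumptions $\mu_t$ equals
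$$\psi=E[Y_0+V_1].$$
In the notation of Illenberger et al. (2024), $V_m=\sum_{j\ge m}D^{j,m}$, where $D^{j,m}=Q^{j,j,m}-Q^{j-1,j,m}$ is the iterated regression of $\Delta Y_j$ back to time $m$.

Assumptions 1 and 2 do not restrict $P$. For a unit that first leaves the regime at time $m$, set $\Delta Y_j(\bar a^*)=D^{j,m}(\bar W_m)$ for $j\ge m$. Assumption 2 then follows by backward induction on $m$. We therefore study $\psi$ in the nonparametric model.

### 2.3 Estimators

We are given fits $\widehat\Theta=(\hat g_m,\hat V_m)_{m=1}^t$, where $\hat g_m$ and $\hat V_m$ are functions of $\bar W_m$. They are treated as fixed, as when they come from a separate sample. Put $\hat g_0=1$, $\hat V_{t+1}=0$ and $\hat\pi_m=\hat g_m/\hat g_{m-1}$. An *estimator* is any function of the fits and the data that is measurable in the data.

The pair $(P,\widehat\Theta)$ is *$M$-bounded* if, for all $m$:

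- $1/M\le\hat g_m\le1$ and $|\hat V_m|\le M$ everywhere;
- $|Y_m|\le M$ almost surely, and $g_m\ge 1/M$ almost surely on $\{R_{m-1}=1\}$.

Let $Z_m=\Delta Y_m+\hat V_{m+1}-\hat V_m$. All our estimators use only the $t+1$ statistics
$$
\hat d_0=P_n(Y_0+\hat V_1),\qquad \hat d_m=\frac{P_n(R_mZ_m/\hat g_m)}{P_n(R_m/\hat g_m)}\quad(1\le m\le t),
$$
with $0/0=0$. Write $d_m$ for their population versions. For $1\le k\le t+1$ and $\lambda\in\mathbb R^t$, define
$$
\hat\theta_k=\hat d_0+\dots+\hat d_{k-1},\qquad \hat\psi^\lambda=\hat d_0+\sum_{m=1}^t\lambda_m\hat d_m .
$$
We always set $\lambda_0=1$. The estimator $\hat\theta_k$ corrects the fits before time $k$ and trusts $\hat V_k$ for the rest. In particular, $\hat\theta_{t+1}$ is the one-step estimator of Illenberger et al. (2024) with normalized weights.

Let $P^*$ be the law of $\bar W_t$ given by $E^*[f]=E[R_tf/g_t]$. The errors of the fits are described by
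$$
\gamma_m=\frac{g_m/\hat g_m}{E^*[g_m/\hat g_m]},\qquad e_m=E[Z_m\mid\bar W_m,R_m=1].
$$
For a function $f$ of $\bar W_{m+1}$, with $\bar W_{t+1}=\bar W_t$, iterated expectation gives $E[R_mf]=E^*[g_mf]$. Hence $E[f\mid\bar W_m,R_m=1]=E^*[f\mid\bar W_m]$, and
$$
V_m-\hat V_m=E^*\Big[\sum_{j=m}^te_j\,\Big|\,\bar W_m\Big],\qquad d_m=E^*[\gamma_me_m],\qquad \psi=d_0+\sum_{j=1}^tE^*[e_j].\tag{1}
$$

### 2.4 Asymptotic results

A fit can be called correct in several senses. We allow any mixture of the following conditions.

- $\mathsf G(i,k)$, for $0\le i<k\le t$: $\ \hat g_k/\hat g_i=g_k/g_i$.
- $\mathsf Q(m,k)$, for $1\le m\le k\le t$: $\ E^*[e_m+\dots+e_k\mid\bar W_m]=0$.
- $\mathsf Q^\circ(m,k)$: the same conditional expectation is constant.

Thus $\mathsf G(m-1,m)$ says $\hat\pi_m=\pi_m$, and $\mathsf G(0,m)$ says $\hat g_m=g_m$. Condition $\mathsf Q(m,m)$ says that step $m$ of a sequential regression is correct for the pseudo-outcome it was given. Condition $\mathsf Q(m,t)$ says $\hat V_m=V_m$, and $\mathsf Q^\circ(m,t)$ says that this holds up to an intercept.

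A *pattern* $S$ is a set of conditions. It *holds asymptotically* along a sequence of laws and fits if the two sides of each condition differ by $o(1)$ in $L_2(P^*)$. For $\mathsf Q^\circ$, this means that the standard deviation tends to zero.

**Definition.** Let $\mathcal F$ be a nonempty family of patterns. An estimator sequence is *$\mathcal F$-robust* if, for every $M$ and $S\in\mathcal F$, its error tends to zero in probability along every sequence of $M$-bounded pairs on which $S$ holds asymptotically. The family is *attainable* if such an estimator exists.

Letting the law vary with $n$ makes the guarantee uniform. As in Robins and Ritov (1997), this is what gives the question content, since at a fixed law nonparametric regression would eventually make the fits unnecessary.

Call an estimator *smooth* if it has the following property for fixed fits. Along every $M$-bounded family of laws that depends polynomially on a Euclidean parameter near zero, it has a probability limit that is differentiable at zero. Differentiable functions of finitely many averages of fixed bounded functions are smooth. This includes every $\hat\psi^\lambda$.

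To each pattern attach the linear space $\mathcal A(S)$ of real arrays $(u_{ij})$, $0\le i\le t$, $1\le j\le t$, obeying these constraints:

| Condition in $S$ | Constraint on $u$ |
|---|---|
| $\mathsf G(i,k)$ | rows $i$ and $k$ are equal |
| $\mathsf Q(m,k)$ | $\sum_{j=m}^ku_{ij}=0$ for all $i\le m$ |
| $\mathsf Q^\circ(m,k)$ | $\sum_{j=m}^ku_{ij}$ is the same for all $i\le m$ |

Let
$$
\mathcal L(S)=\Big\{\lambda\in\mathbb R^t:\ \sum_j\lambda_ju_{jj}=\sum_ju_{0j}\ \text{ for all }u\in\mathcal A(S)\Big\}.
$$
This affine set, possibly empty, can be computed by Gaussian elimination.

**Theorem 1.**

*(a) A family $\mathcal F$ is attainable if and only if $\mathcal L(S)\cap\mathcal L(S')\ne\emptyset$ for all $S,S'\in\mathcal F$, including $S=S'$. If $\lambda(S,S')$ is a point of this intersection, then*
$$\hat\psi_{\mathcal F}=\max_{S\in\mathcal F}\ \min_{S'\in\mathcal F}\ \hat\psi^{\lambda(S,S')}$$
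*is $\mathcal F$-robust. It is $\sqrt n$-consistent when a pattern in $\mathcal F$ holds exactly.*

*(b) A smooth estimator attains $\mathcal F$ if and only if $\bigcap_{S\in\mathcal F}\mathcal L(S)\neq\emptyset$.*

Write $\sim$ for the equivalence relation on $\{0,\dots,t\}$ generated by $i\sim k$ for $\mathsf G(i,k)\in S$.

**Corollary 1.** *Suppose no pattern in $\mathcal F$ contains $\mathsf Q(m,k)$ with $k>m$. Then $\mathcal F$ is attainable if and only if $\hat\theta_{t+1}$ is $\mathcal F$-robust. If only the conditions $\mathsf G(i,k)$ and $\mathsf Q(m,m)$ occur, this holds exactly when, for each $S\in\mathcal F$ and each $m$, either $\mathsf Q(m,m)\in S$ or $0\sim m$.*

With one-period propensity scores, the last condition has $t+1$ minimal patterns: correct scores up to some time, and correct regression steps afterwards. So when correctness is judged one regression step at a time, no estimator improves on the count of Illenberger et al. (2024).

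More is possible when fits are compared with the true $V_m$, because $\hat V_m$ can be right while $\hat V_{m+1}$ is wrong. For example, adapting Luedtke et al. (2017), consider the pseudo-outcome $\hat V_m+\sum_{j\ge m}R_jZ_j\hat g_m/\hat g_j$. By (1) and summation by parts, its mean given $\bar W_m$ and $R_m=1$ is
$$V_m+\gamma_m^{-1}\sum_{j>m}E^*\big[c_{jm}\,\gamma_{j-1}(\pi_j/\hat\pi_j-1)(V_j-\hat V_j)\mid\bar W_m\big],$$
where $c_{jm}=E^*[g_{j-1}/\hat g_{j-1}]/E^*[g_m/\hat g_m]$. This equals $V_m$ if one fit is right at each later time. A correct $\hat V_m$ may also come from an earlier cohort, a trial, or a mechanistic model.

Consider, then, patterns built from $\mathsf G(i,k)$, $\mathsf Q(m,t)$ and $\mathsf Q^\circ(m,t)$.

- Time $m\le t$ is *anchored* if $\mathsf Q(m,t)\in S$. Time $t+1$ is always anchored.
- Time $m\le t$ is *covered* if it is anchored, or $\mathsf Q^\circ(m,t)\in S$, or $m-1\sim m$.

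Define
$$N(S)=\{k\le t+1:\ k\text{ is anchored and every }m<k\text{ is covered}\}.$$

**Theorem 2.** *For families of such patterns:*

*(a) $\mathcal F$ is attainable if and only if $N(S)\cap N(S')\neq\emptyset$ for all $S,S'\in\mathcal F$. It is then attained by the vote*
$$\max_{S\in\mathcal F}\ \min_{k\in N(S)}\ \hat\theta_k .$$

*(b) A smooth estimator attains $\mathcal F$ if and only if the sets $N(S)$, $S\in\mathcal F$, have a common element.*

*(c) The maximal attainable families correspond one-to-one to the maximal intersecting families of nonempty subsets of $\{1,\dots,t-1,t+1\}$. Exactly $t$ of them are attained by smooth estimators. For $t\ge2$ there are at least $2^{\binom{2s}{s}/2}$ in all, where $s=\lfloor t/2\rfloor$.*

Here a family of sets is intersecting if every two members meet. For $t=1,\dots,7$ the exact counts are $1$, $2$, $4$, $12$, $81$, $2{,}646$ and $1{,}422{,}564$ (Brouwer et al., 2013).

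Sequential double robustness is the family $\{S:t+1\in N(S)\}$. It is maximal, so no estimator can retain it and tolerate one further pattern. For $t\ge2$, however, there are other maximal families, and no estimator is most robust.

### 2.5 Exact error bounds

We now replace right and wrong by degrees of error. Let $\rho_m=\gamma_m/\gamma_{m-1}$, which is proportional to $\pi_m/\hat\pi_m$. A *profile* is a point $\epsilon=(\alpha_m,\beta_m)_{m=1}^t\in[0,\infty)^{2t}$. The fits have *errors at most $\epsilon$* if, for every $m$,
$$
E^*[\gamma_{m-1}(\rho_m-1)^2]\le\alpha_m^2,\qquad E^*[\gamma_{m-1}(V_m-\hat V_m)^2]\le\beta_m^2 .
$$
These expectations are over units still on the regime, reweighted by the fitted scores. In that population, $\alpha_m$ bounds the coefficient of variation of $\pi_m/\hat\pi_m$, and $\beta_m$ bounds the root mean squared error of $\hat V_m$. Both errors are at most a constant, depending on $M$, times the usual $L_2$ errors.

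For given fits and a given estimator, let $\mathrm{Risk}_M(\epsilon)$ be its largest mean absolute error over $M$-bounded laws with errors at most $\epsilon$. Put $\Lambda=\{\lambda:1\ge\lambda_1\ge\dots\ge\lambda_t\ge0\}$ and
$$
B_\lambda(\epsilon)=\sum_{m=1}^t\beta_m\sqrt{(\lambda_{m-1}-\lambda_m)^2+\lambda_m^2\alpha_m^2},\qquad
\omega(\epsilon,\epsilon')=\min_{\lambda\in\Lambda}\{B_\lambda(\epsilon)+B_\lambda(\epsilon')\}.
$$

**Theorem 3.**

*(a) Fix any bounded fits and two profiles $\epsilon,\epsilon'$. There is an $M$, depending only on $t$, the bound on the fits, and the largest coordinate of the profiles, such that for every $n$ and every estimator,*
$$\mathrm{Risk}_M(\epsilon)+\mathrm{Risk}_M(\epsilon')\ \ge\ \omega(\epsilon,\epsilon').$$

*(b) Let $\mathcal E$ be any nonempty set of profiles, and let $r:\mathcal E\to[0,\infty)$ satisfy*
$$r(\epsilon)+r(\epsilon')\ge\omega(\epsilon,\epsilon')\quad\text{for all }\epsilon,\epsilon'\in\mathcal E.\tag{2}$$
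*Then the single estimator*
$$\hat\psi_r=\sup_{\epsilon\in\mathcal E}\ \min_{\lambda\in\Lambda}\ \{\hat\psi^\lambda+B_\lambda(\epsilon)-r(\epsilon)\}$$
*satisfies $\mathrm{Risk}_M(\epsilon)\le r(\epsilon)+16(t+1)M^2n^{-1/2}$ for all $\epsilon\in\mathcal E$, $M$ and $n$.*

Thus (2) describes exactly which guarantees are possible, up to sampling error.

**Corollary 2.**

*(a) For a known profile and large enough $M$, the minimax risk is $\min_{\lambda\in\Lambda}B_\lambda(\epsilon)+O(n^{-1/2})$. When $t=1$ the leading term is $\alpha_1\beta_1/\sqrt{1+\alpha_1^2}$.*

*(b) If $\alpha'_m=0$ and $\beta_m'=\sum_{j\ge m}\alpha_j\beta_j$, then $\omega(\epsilon,\epsilon')=\sum_m\alpha_m\beta_m$.*

*(c) With $\beta_{t+1}=\beta_{t+1}'=0$, we have $\bar\omega/\sqrt2\le\omega\le\bar\omega$, where*
$$\bar\omega=\min_{1\le k\le t+1}\Big\{\sum_{m<k}(\alpha_m\beta_m+\alpha_m'\beta_m')+\beta_k+\beta_k'\Big\}.$$

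Part (b) gives a strong optimality property. Take any estimator whose risk vanishes whenever the propensity errors $\alpha_m$ are zero. At every profile, its limiting worst-case risk is at least $\sum_m\alpha_m\beta_m$. The normalized one-step estimator attains this value at all profiles simultaneously.

### 2.6 The longitudinal g-formula

When $Y_0=\dots=Y_{t-1}=0$, the parameter $\psi$ is the g-formula of Robins (1986), and the $V_m$ are its usual iterated regressions.

**Theorem 4.** *Restrict the model to such laws, and suppose each $\bar W_m$ contains two coordinates of $X_m$. Theorem 2 remains true for patterns whose propensity conditions all have the form $\mathsf G(m-1,m)$. Theorem 3(b) remains true, and Theorem 3(a) holds for a suitable choice of fits.*

The laws used in this proof have sequentially randomized treatment, so these limits do not depend on unmeasured confounding. They also have $Q^{t,t,m}=V_m$ and all other $Q^{j,k,m}=0$. Access to the separate regressions of Illenberger et al. (2024) therefore does not remove them.

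### 2.7 Sample-split estimator

If the fits come from a training sample, the upper bounds apply conditionally on it. Averaging over a fixed number of folds preserves the consistency statements.

When a pattern in Theorem 2 holds exactly, the vote applied to the population values of $\hat\theta_1,\dots,\hat\theta_{t+1}$ equals $\psi$. The vote is monotone. Applying it to the endpoints of simultaneous confidence intervals for those values gives a valid interval for $\psi$.

Every attainable family is also compatible with efficiency. The estimator
$$\operatorname{median}\big(\hat\psi_{\mathcal F}-n^{-1/4},\ \hat\theta_{t+1},\ \hat\psi_{\mathcal F}+n^{-1/4}\big)$$
is $\mathcal F$-robust. If all nuisance errors are $o(n^{-1/4})$, then (4) and Lemma 1 below put each $\hat\psi^\lambda$ within $o_p(n^{-1/4})$ of $\psi$. The estimator then equals the efficient one-step estimator $\hat\theta_{t+1}$ with probability tending to one.

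There is a price in rate. By Corollary 2(c), if all $\beta_m=\beta$ and some $\alpha'_m\beta_m'\ge\beta$, the risks at $\epsilon$ and $\epsilon'$ sum to at least $\beta/\sqrt2$. An estimator with risk $O(n^{-1/2})$ at nuisance errors $n^{-1/4}$ therefore cannot beat the rate $n^{-1/4}$ when both fits at some time may be wrong.

## 3 Worked examples

**A median of three.** Let $t\ge4$. By Theorem 2, $\operatorname{median}(\hat\theta_1,\hat\theta_2,\hat\theta_3)$ attains a maximal family that no smooth estimator attains. It is consistent whenever at most one of $\hat V_1,\hat V_2,\hat V_3,\hat\pi_1,\hat\pi_2$ is wrong, whatever happens to the other $2t-5$ fits.

For illustration, suppose each fit fails independently with probability $p$. The median's guarantee applies with probability $(1-p)^2+2p(1-p)^3$, at every horizon. Sequential double robustness applies with probability $(1-p^2)^t$. At $p=0.2$ the first is $0.84$, while the second is $0.78$ for $t=6$ and $0.38$ for $t=24$.

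**Cumulative propensity scores.** Theorem 2 of Illenberger et al. (2024) bounds the remainder by products of the error in $\hat g_m$ and the outcome errors at the same time $m$. For $t=2$, a bound of this form vanishes under both
$$S=\{\hat g_1=g_1,\ \hat V_2=V_2\}\quad\text{and}\quad S'=\{\hat V_1=V_1,\ \hat g_2=g_2\}.$$
But $N(S)=\{2,3\}$ and $N(S')=\{1\}$, so no estimator satisfies it uniformly.

An explicit pair of laws shows the same for the separate regressions $Q^{j,k,m}$. Take $Y_0=Y_1=0$, $0<s\le1/2$, and a balanced sign $\xi$ that is a function of a uniform $X_1$. For units on the regime, let
$$\pi_1=\frac{1+s\xi}2,\quad X_2=\pm1\text{ with mean }s\xi,\quad \pi_2=\frac1{2(1+s\xi)},\quad Y_2=X_2-s\xi .$$
Variables recorded after leaving the regime are constant. Use the fits $\hat g_1=1/2$, $\hat g_2=1/4$, $\hat V_1=0$ and $\hat V_2=(1-s^2)X_2$. Then $S'$ holds and $\psi=0$. If $\xi$ is instead an unobserved fair sign independent of $X_1$, then $S$ holds and $\psi=s^2(1-s^2)$. The randomization in Lemma 2 makes the two cases indistinguishable.

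The bound is repaired by replacing $g_m$ with $\pi_m$, or by measuring outcome errors by $e_m$. Indeed, by (1), the bias of the unnormalized one-step estimator is
$$\sum_mE^*\Big[\Big(\frac{g_m}{\hat g_m}-1\Big)e_m\Big]=\sum_mE^*\Big[\frac{g_{m-1}}{\hat g_{m-1}}\Big(\frac{\pi_m}{\hat\pi_m}-1\Big)(V_m-\hat V_m)\Big].$$

## 4 Discussion

The right estimator depends on what the fits can be trusted to get right. If none is trusted for the level of a multi-period trend, Corollary 1 shows that the normalized one-step estimator has every attainable robustness property. If some are trusted for that level, the analyst faces a choice among incomparable guarantees. Theorems 2 and 3 list the options and give an estimator for each. The patterns gained by voting leave some later time uncovered, so they will usually rest on outside information, such as a forecast trained on pre-intervention years.

The lower bounds allow a continuous covariate at each time and impose no smoothness. They need not apply when such structure is known. The sampling term in Theorem 3 is not sharp, and in small samples variance may dominate the biases studied here. Finally, the robustness we study concerns the nuisance fits. The causal interpretation still requires parallel trends.

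## A Two lemmas

**Lemma 1.** *For an $M$-bounded pair, $E|\hat d_m-d_m|\le16M^2n^{-1/2}$ for $0\le m\le t$.*

*Proof.* The case $m=0$ follows from $|Y_0+\hat V_1|\le2M$. For $m\ge1$, let $w=R_m/\hat g_m$. Then $Ew\ge E^*g_m\ge1/M$ and $Ew^2\le M\,Ew$. Also $|Z_m-d_m|$ and $|\hat d_m-d_m|$ are at most $8M$. We have the identity
$$(Ew)(\hat d_m-d_m)=P_n\{w(Z_m-d_m)\}+(Ew-P_nw)(\hat d_m-d_m).$$
Each term on the right has mean absolute value at most $8M\sqrt{Ew^2/n}$. Divide by $Ew$ and use $\sqrt{Ew^2}/Ew\le M$. ∎

The next lemma gives all the lower bounds for DID. It realizes an arbitrary error process so that the data reveal only $d_1,\dots,d_t$.

**Lemma 2.** *Fix bounded fits. Let $U_1,\dots,U_t$ be independent and uniform on $[0,1)$. Let $\tilde\gamma_m$ and $\tilde e_m$ be bounded functions of $\bar U_m$, with $\tilde\gamma_0=1$, $\inf\tilde\gamma_m>0$ and $E\tilde\gamma_m=1$. Choose $c>0$, $p<1$ and $K>0$ such that, for all values of the arguments,*
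$$c\,\hat\pi_m\tilde\gamma_m/\tilde\gamma_{m-1}\le p,\qquad|\tilde e_m|\le(1-p)K.$$
*Put $d=(E[\tilde\gamma_m\tilde e_m])_{m=1}^t$. There are laws $P_T$, all $M$-bounded for one $M$, with the following properties.*

*(i) Under $P_T^*$ there are independent uniforms $U_m$ such that $\bar U_m$ and $\bar W_m$ generate the same $\sigma$-field. Moreover $g_m=c^m\hat g_m\tilde\gamma_m$, $e_m=\tilde e_m$ and $d_0=0$. Hence $\gamma_m=\tilde\gamma_m$ and $\psi=\sum_mE\tilde e_m$.*

*(ii) For every $n$ and $\eta>0$, some mixture of the laws $P_T^{\otimes n}$ is within $\eta$ of $P_d^{\otimes n}$ in total variation. Here $P_d$ depends only on the fits, $c$, $K$ and $d$, and is affine in $d$.*

*Proof.* For $m\ge1$, let $X_m$ now denote one coordinate of the time-$m$ covariate that is included in $\bar W_m$. Set all other covariates to zero, and take $X=(X_1,\dots,X_t)$ independent and uniform.

Recursively, let $\bar W_m^\circ$ be the history formed from $\bar X_m$ and $Y_0^\circ,\dots,Y^\circ_{m-2}$, and put $Y_{m-1}^\circ=-\hat V_m(\bar W_m^\circ)$. Set $Y_t^\circ=0$. The recursion is well defined because $\bar W_m$ excludes $Y_{m-1}$.

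For measure-preserving Borel bijections $T_m$ of $[0,1)$, put $U_m=T_m(X_m)$ and
$$q_m=c^m\hat g_m(\bar W^\circ_m)\tilde\gamma_m(\bar U_m),\qquad q_0=1,\quad q_{t+1}=0.$$
Then $q_m$ is a function of $\bar X_m$, and $q_{m+1}\le pq_m$. Draw $\tau\in\{0,\dots,t\}$ and $\zeta$, with $\zeta=0$ if $\tau=0$ and $\zeta=\pm K$ otherwise, so that for $m\ge1$,
$$P(\tau\ge m\mid X)=q_m,\qquad E[\zeta I(\tau=m)\mid X]=q_m\tilde e_m .$$
This is possible because $|q_m\tilde e_m|\le K(q_m-q_{m+1})$. Let $A_m=a_m^*$ for $m\le\tau$, and let $A_m$ be a fixed other level for $m>\tau$. Finally, let $Y_m=Y_m^\circ+\zeta I(m\ge\tau)$. This defines $P_T$, with bounds that do not depend on $T$.

On $\{R_{m-1}=1\}$ we have $\bar W_m=\bar W^\circ_m$, which carries the same information as $\bar X_m$. Thus $\pi_m=q_m/q_{m-1}$, $g_m=q_m$, and $X$ is uniform under $P_T^*$. On $\{R_m=1\}$ we have $Z_m=\zeta I(\tau=m)$, so $e_m=\tilde e_m$. Also $Y_0+\hat V_1=0$. This proves (i).

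Define $P_d$ by the same construction, but with $U$ uniform and independent of $X$. Integrating out $U$ gives
$$P(\tau\ge m\mid X)=c^m\hat g_m(\bar W_m^\circ),\qquad E[\zeta I(\tau=m)\mid X]=c^m\hat g_m(\bar W_m^\circ)\,d_m .$$
These equations determine the law of $(X,\tau,\zeta)$, and hence of $O$. That law is affine in $d$.

To form the mixture, divide $[0,1)$ into $L\ge n$ equal cells. Independently for each $m$, let $T_m$ permute the cells uniformly at random and rotate each cell by an independent uniform amount. Suppose the $n$ sampled values of $X_m$ lie in distinct cells. Given these values, their images are distributed as $n$ independent uniforms conditioned to lie in distinct cells. Each of the two distinctness events fails with probability at most $n^2/(2L)$.

The sampled pairs $(X,U)$ are therefore within $tn^2/L$, in total variation, of independent uniform pairs. Both experiments generate the data from these pairs by the same Markov kernel. Taking $L$ large proves (ii). ∎

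## B Proof of Theorem 1

**Sufficiency.** Put $u_{ij}=E^*[\gamma_ie_j]$. By (1),
$$d_0+\sum_j\lambda_jd_j-\psi=\sum_j\lambda_ju_{jj}-\sum_ju_{0j}.\tag{3}$$
Condition $\mathsf G(i,k)$ gives $\gamma_i=\gamma_k$. For $i\le m$,
$$\sum_{j=m}^ku_{ij}=E^*\big[\gamma_i\,E^*(e_m+\dots+e_k\mid\bar W_m)\big],\qquad E^*\gamma_i=1.$$
So $u\in\mathcal A(S)$ when $S$ holds. When $S$ holds asymptotically, boundedness shows that each defining constraint of $\mathcal A(S)$ is violated by $o(1)$.

For $\lambda\in\mathcal L(S)$, the right side of (3) vanishes on $\mathcal A(S)$, so it is a fixed linear combination of those constraints. By Lemma 1, $\hat\psi^\lambda$ is consistent when $S$ holds asymptotically, and $\sqrt n$-consistent when $S$ holds exactly. This proves sufficiency in (b).

For (a), if $S_0\in\mathcal F$ is the pattern that holds, then
$$\min_{S'}\hat\psi^{\lambda(S_0,S')}\le\hat\psi_{\mathcal F}\le\max_S\hat\psi^{\lambda(S,S_0)}.$$
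There are finitely many coefficient vectors in this display, and all lie in $\mathcal L(S_0)$.

**Realizing an array.** Take $\hat g_m=4^{-m}$, $\hat V_m=0$, $c=K=1$ and $p=3/4$. Let $\xi_i=\pm1$ according as $U_i<1/2$ or not, and put $\xi_0=0$. Given $S$, let $f(m)$ be the least element of the $\sim$-class of $m$. For $u\in\mathcal A(S)$, set
$$\tilde\gamma_m=1+\tfrac12\xi_{f(m)},\qquad\tilde e_j=u_{0j}+2\sum_{i=1}^j\xi_i(u_{ij}-u_{0j}).$$
For all sufficiently small $u$, Lemma 2 applies.

Each $\mathsf G(i,k)\in S$ holds under $P_T$, because $\tilde\gamma_i=\tilde\gamma_k$ and $c=1$. Each outcome condition in $S$ holds because
$$E\Big[\sum_{j=m}^k\tilde e_j\,\Big|\,\bar U_m\Big]=\sum_{j=m}^ku_{0j}+2\sum_{i=1}^m\xi_i\sum_{j=m}^k(u_{ij}-u_{0j}).$$
Moreover $d_j=E[\tilde\gamma_j\tilde e_j]=u_{f(j),j}=u_{jj}$ and $\psi=\sum_ju_{0j}$.

**Necessity.** Let $\tilde\psi_n$ be $\mathcal F$-robust. By definition it is consistent uniformly over these laws $P_T$. Lemma 2(ii), with $\eta=1/n$, then gives:

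(∗) For $S\in\mathcal F$ and small $u\in\mathcal A(S)$, $\ \tilde\psi_n\to\sum_ju_{0j}$ in probability under $P_d$, where $d=(u_{jj})_{j=1}^t$.

Suppose $\mathcal L(S)\cap\mathcal L(S')=\emptyset$. Then on $\mathcal A(S)+\mathcal A(S')$, the sum of row $0$ is not a linear function of the diagonal. So some element $u-u'$, with $u\in\mathcal A(S)$ and $u'\in\mathcal A(S')$, has zero diagonal and a nonzero sum in row $0$. After rescaling, (∗) gives two different limits under the same law, a contradiction. This proves (a).

If $\tilde\psi_n$ is smooth, let $h(d)$ be its limit under $P_d$. By (∗), $h(u_{11},\dots,u_{tt})=\sum_ju_{0j}$ for small $u\in\mathcal A(S)$. Differentiating at zero gives $\nabla h(0)\in\mathcal L(S)$ for every $S\in\mathcal F$. This proves (b). ∎

**Proof of Corollary 1.** Let $\lambda\in\mathcal L(S)$. If $\mathsf Q(j,j)\notin S$, the array with ones in column $j$ and zeros elsewhere lies in $\mathcal A(S)$, which forces $\lambda_j=1$. If $\mathsf Q(j,j)\in S$, then $u_{jj}=0$ on $\mathcal A(S)$, and $\lambda_j$ may be changed to $1$. So every nonempty $\mathcal L(S)$ contains $(1,\dots,1)$, which proves the first claim.

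For the second, either stated condition gives $u_{mm}=u_{0m}$ on $\mathcal A(S)$. If both fail at $m$, take $u_{im}=I(i\sim m)$ and all other columns zero. This array lies in $\mathcal A(S)$ and shows that $(1,\dots,1)\notin\mathcal L(S)$. ∎

## C Proof of Theorem 2

Change coordinates to $s_{im}=\sum_{j\ge m}u_{ij}$. The constraints now act separately on each column of $s$. Column $m$ is constant on $\sim$-classes. It vanishes on $i\le m$ if $\mathsf Q(m,t)\in S$, and is constant on $i\le m$ if $\mathsf Q^\circ(m,t)\in S$.

Put $x_m=s_{mm}$, $y_m=s_{m-1,m}$ and $y_{t+1}=0$. Independently for each $m$, the pair $(x_m,y_m)$ ranges over:

- the origin, if $m$ is anchored;
- the line $x=y$, if $m$ is covered but not anchored;
- the whole plane, if $m$ is not covered.

Since $u_{mm}=x_m-y_{m+1}$ and $\sum_ju_{0j}=y_1$,
$$\sum_m\lambda_mu_{mm}-\sum_ju_{0j}=\sum_m(\lambda_mx_m-\lambda_{m-1}y_m).$$
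Hence $\lambda\in\mathcal L(S)$ exactly when $\lambda_m=\lambda_{m-1}$ at each covered, unanchored time, and $\lambda_m=\lambda_{m-1}=0$ at each uncovered time.

If $k\in N(S)$, the vector $\lambda_m=I(m<k)$ satisfies these conditions, and its estimator is $\hat\theta_k$. Conversely, let $\lambda\in\mathcal L(S)$. Let $k$ be the first index with $\lambda_k\ne1$, or $t+1$ if there is none. Then $k$ is anchored and all earlier times are covered, so $k\in N(S)$. This $k$ depends only on $\lambda$.

It follows that any collection of sets $\mathcal L(S)$ has a common point exactly when the corresponding sets $N(S)$ do. Theorem 1 gives the criteria in (a) and (b). If $S_0\in\mathcal F$ holds, the intersection property puts the vote between the smallest and largest of $\{\hat\theta_k:k\in N(S_0)\}$, all of which are consistent.

For (c), let $\Omega=\{1,\dots,t-1,t+1\}$. Since $t\in N(S)$ implies $t+1\in N(S)$, a collection of sets $N(S)$ has a common element exactly when it has one in $\Omega$. Every nonempty $H\subseteq\Omega$ equals $N(S)$ for
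$$S=\{\mathsf Q(m,t):m\in H,\ m\le t\}\cup\{\mathsf G(m-1,m):1\le m<\max H\}.$$
Thus $\mathcal I\mapsto\{S:N(S)\cap\Omega\in\mathcal I\}$ is the required bijection. A maximal intersecting family with a common element consists of all sets containing that element, so there are $t$ of these.

Finally, fix $2s$ points of $\Omega$ and choose one set from each complementary pair of $s$-subsets. Every such choice is intersecting and extends to a maximal family. Different choices cannot have the same extension, which gives the lower bound. ∎

## D Proof of Theorem 3

**Upper bound.** Let $\delta_m=V_m-\hat V_m$. By (1), $d_m=E^*[\gamma_m(\delta_m-\delta_{m+1})]$ and $\psi=d_0+E^*\delta_1$. Therefore
$$d_0+\sum_m\lambda_md_m-\psi=\sum_mE^*\big[\gamma_{m-1}(\lambda_m\rho_m-\lambda_{m-1})\delta_m\big].$$
Under the probability measure $\gamma_{m-1}dP^*$, the variable $\rho_m$ has mean one. If the errors are at most $\epsilon_0$, the Cauchy–Schwarz inequality gives, for all $\lambda\in\mathbb R^t$,
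$$\Big|d_0+\sum_m\lambda_md_m-\psi\Big|\le B_\lambda(\epsilon_0).\tag{4}$$
Let $D=\sum_{m=0}^t|\hat d_m-d_m|$. Then $|\hat\psi^\lambda-\psi|\le B_\lambda(\epsilon_0)+D$ for all $\lambda\in\Lambda$.

Taking $\epsilon=\epsilon_0$ in the definition of $\hat\psi_r$ gives $\hat\psi_r\ge\psi-r(\epsilon_0)-D$. For any $\epsilon\in\mathcal E$, take the $\lambda$ attaining $\omega(\epsilon,\epsilon_0)$. By (2),
$$\hat\psi^\lambda+B_\lambda(\epsilon)-r(\epsilon)\le\psi+D+\omega(\epsilon,\epsilon_0)-r(\epsilon)\le\psi+D+r(\epsilon_0).$$
So $|\hat\psi_r-\psi|\le r(\epsilon_0)+D$, and Lemma 1 proves (b). The estimator is measurable because it is a supremum of continuous functions of $(\hat d_0,\dots,\hat d_t)$.

**Realizing a profile.** Let $\sigma_m=\max(1,2\alpha_m)$. Let $\xi_m=\xi_m(U_m)$ equal $\sigma_m$ with probability $1/(1+\sigma_m^2)$, and $-1/\sigma_m$ otherwise. It has mean zero and variance one, and $1+\alpha_m\xi_m\ge1/2$. For numbers with $y_m^2+z_m^2\le\beta_m^2$ and $y_{t+1}=0$, put
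$$\tilde\gamma_m=\prod_{j\le m}(1+\alpha_j\xi_j),\qquad\tilde e_m=y_m-y_{m+1}+z_m\xi_m.\tag{5}$$
Under the laws of Lemma 2, $\rho_m=1+\alpha_m\xi_m$ and, by (1), $\delta_m=y_m+z_m\xi_m$. The errors are thus at most $\epsilon$, and
$$\psi=y_1,\qquad d_m=y_m-y_{m+1}+\alpha_mz_m .$$
Make the same construction for $\epsilon'$, with primes. The constants $c$, $p$, $K$ and $M$ can be taken common to both, with the dependence stated in the theorem.

**Choosing the pair.** For any $\lambda\in\mathbb R^t$,
$$y_1-\sum_m\lambda_md_m=\sum_m\{(\lambda_{m-1}-\lambda_m)y_m-\lambda_m\alpha_mz_m\}.$$
Over the discs $y_m^2+z_m^2\le\beta_m^2$, this has maximum $B_\lambda(\epsilon)$ and minimum $-B_\lambda(\epsilon)$. The function $y_1-y_1'-\sum_m\lambda_m(d_m-d_m')$ is affine in $\lambda$ and linear in $(y,z,y',z')$, which ranges over a compact convex set. The minimax theorem gives
$$\max\{y_1-y_1':d=d'\}=\inf_{\lambda\in\mathbb R^t}\{B_\lambda(\epsilon)+B_\lambda(\epsilon')\}.$$

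Given $\lambda$, put $\tilde\lambda_m=\min_{0\le j\le m}|\lambda_j|$. Then $\tilde\lambda\in\Lambda$, $\tilde\lambda_m\le|\lambda_m|$, and
$$\tilde\lambda_{m-1}-\tilde\lambda_m=(\tilde\lambda_{m-1}-|\lambda_m|)_+\le|\lambda_{m-1}-\lambda_m|.$$
So $B_{\tilde\lambda}\le B_\lambda$ at every profile, and the infimum equals $\omega(\epsilon,\epsilon')$.

Take a maximizing pair. Since $d=d'$, Lemma 2 gives two mixtures within $2\eta$ of each other in total variation. On each mixture the target is constant, and the two targets differ by $\omega(\epsilon,\epsilon')$. Integrate $|\tilde\psi-y_1|+|\tilde\psi-y_1'|\ge\omega(\epsilon,\epsilon')$ against the minimum of the two mixture measures. The two risks sum to at least $(1-2\eta)\,\omega(\epsilon,\epsilon')$. Letting $\eta\to0$ proves (a). ∎

**Proof of Corollary 2.** For (a), take $\epsilon'=\epsilon$ and $\mathcal E=\{\epsilon\}$ in Theorem 3. When $t=1$ the minimizer is $\lambda_1=1/(1+\alpha_1^2)$.

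For (b), every $\lambda\in\Lambda$ has $B_\lambda(\epsilon)\ge\sum_m\lambda_m\alpha_m\beta_m$ and $B_\lambda(\epsilon')=\sum_m(1-\lambda_m)\alpha_m\beta_m$. Equality holds at $\lambda=(1,\dots,1)$.

For (c), the vertices of $\Lambda$ are $\lambda_m=I(m<k)$, where $B_\lambda(\epsilon)=\sum_{m<k}\alpha_m\beta_m+\beta_k$. This gives $\omega\le\bar\omega$. The inequality $\sqrt{x^2+y^2}\ge(x+y)/\sqrt2$ bounds the objective below by an affine function of $\lambda$, whose minimum over $\Lambda$ is $\bar\omega/\sqrt2$. ∎

## E Proof of Theorem 4

The upper bounds hold in any submodel. For the lower bounds, we realize the process (5) with $Y_0=\dots=Y_{t-1}=0$. Choose $c>0$ and $K>0$ with $c(1+\alpha_m\xi_m)\le1$ and $|\tilde e_m|\le K$, and put $\zeta_0=0$.

A unit still on the regime at time $m$ has covariates $(X_m,\zeta_{m-1})$, where $X_m$ is a new independent uniform and $U_m=T_m(X_m)$. It stays on the regime with probability $c(1+\alpha_m\xi_m)$. If it stays, draw $\zeta_m=\pm K$ with mean $\tilde e_m$. A unit that stays throughout has $Y_t=\zeta_1+\dots+\zeta_t$. All variables recorded after leaving are constant.

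Use the fits $\hat g_m=c^m$ and $\hat V_m=\zeta_1+\dots+\zeta_{m-1}$, truncated to $[-tK,tK]$ off the support. Then $Z_m=\zeta_m$ on $\{R_m=1\}$, and under $P^*$ each $U_m$ is uniform and independent of the past. So $\gamma_m=\tilde\gamma_m$, $e_m=\tilde e_m$, $\delta_m=y_m+z_m\xi_m$ and $\psi=y_1$.

If $U$ is made independent of $X$, a unit stays with probability $c$ given its observed past. Given also that it stays, $\zeta_m$ has mean $E[(1+\alpha_m\xi_m)\tilde e_m]=d_m$. This law depends only on $c$, $K$ and $d$, and is polynomial in $d$. The total variation argument of Lemma 2 is unchanged, so the proof of Theorem 3(a) applies.

For Theorem 2, take $c=1/4$ and $K=1$. Given a small $u\in\mathcal A(S)$, define $(x_m,y_m)$ as in Appendix C and put $z_m=2(x_m-y_m)$. Let $\alpha_m=0$ at covered times and $\alpha_m=1/2$ otherwise. At covered times, $\hat\pi_m=\pi_m$ and $\delta_m$ is constant. At anchored times, $\delta_m=0$. Thus $S$ holds exactly, with
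$$d_m=x_m-y_{m+1}=u_{mm},\qquad\psi=y_1=\sum_ju_{0j}.$$
This establishes (∗) in the submodel, and the remaining arguments of Appendices B and C apply unchanged. ∎
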